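\documentclass[aps,pra,twocolumn,nofootinbib,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\GPT}{\mathcal{GPT}}
\newcommand{\MINF}{\mathcal{MI{+}NF}}
\newcommand{\MI}{\mathcal{MI}}
\newcommand{\VVS}{\mathcal{VVS}}
\newcommand{\NEST}{\mathcal{N\!M}}
\newcommand{\IND}{\mathcal{I}}
\newcommand{\DIAG}{\mathcal{D}}
\newcommand{\VVSplit}{\operatorname{\mathsf{VVSplit}}}
\newcommand{\MaxInt}{\operatorname{\mathsf{MaxInt}}}
\newcommand{\Proj}{\operatorname{\mathsf{Proj}}}
\newcommand{\inp}{\operatorname{in}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\An}{\operatorname{An}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
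\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\begin{document}

\title{On the nested Markov property in generalized probabilistic theories:\\ a proof from the diagonal of a box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The nested Markov model collects the equality constraints that a causal graph imposes on its observed variables. Zhang, Wang and Wolfe showed that these constraints hold in every generalized probabilistic theory (GPT), and placed three further causal models between the GPT-realizable distributions and the nested Markov model. We give a simpler proof. Choosing the classical inputs of all devices in advance turns a causal model into one no-signalling box, whose diagonal is the observed distribution. The marginals of such a box, read on the diagonal, obey the two rules that define the nested Markov model. This argument needs no auxiliary graph, no conditioning and no $d$-separation theorem for GPTs, and that theorem follows as a corollary. The same box then yields the full hierarchy of models, with explicit witnesses for its five separations. Latent vertices may have parents, and probabilities may vanish.
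\end{abstract}
\maketitle

\section{Introduction}

A causal hypothesis is tested through the constraints that it places on data. When the hypothesis is a directed acyclic graph (DAG), the best-known constraints are the conditional independences given by $d$-separation~\cite{pearl2009}. Latent variables bring further equalities, called Verma constraints~\cite{robins1986,verma1990}. Tian and Pearl~\cite{tian2002} found a recursion that generates both kinds, and the distributions that satisfy it form the nested Markov model~\cite{evans2018,richardson2023}.

These constraints were derived by treating latent systems as random variables, an assumption that Bell's theorem shows to be too narrow~\cite{bell1964,chsh1969}. One therefore asks which constraints survive when the latent systems belong to an arbitrary generalized probabilistic theory (GPT)~\cite{barrett2007,chiribella2010}. Henson, Lal and Pusey~\cite{henson2014} proved that $d$-separation survives. Zhang, Wang and Wolfe~\cite{zww} proved that the whole nested Markov model does, and refined this into a chain of inclusions among seven causal models. These are their Theorems~1 and~2, and we keep that numbering.

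Their proof of the central inclusion has four stages. It transfers a GPT realization to a graph with split vertices, applies the theorem of Henson, Lal and Pusey there, shows that the ordinary and nested Markov models of that graph coincide, and carries the nested Markov property back to the original graph. The first version of their paper, by Zhang and Wang~\cite{zw}, is closer in spirit to ours. It argues directly that the classical recursion remains valid in a GPT, but it assumes parentless latent vertices and needs a separate lemma for its intermediate model. More recently, Becsi and Hoban~\cite{becsi2026} indicated a route through quasiprobabilities, which relies on a linear representation of the GPT and on the fixing calculus of Ref.~\cite{richardson2023}.

In this work, we replace the four stages by two short lemmas about a single kernel. The first says that every GPT distribution is the diagonal of a box obeying no-signalling and independence. The second says that every such diagonal is nested Markov. The second lemma does not ask how the box was produced, so it also covers the intermediate models, whose members need not have any physical realization.

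The ingredients have earlier sources. Separating the value that a variable takes from the value that its children receive is the idea behind single-world intervention graphs~\cite{robins1986,richardson2013} and interruption~\cite{wolfe2021}. It has been used to derive identification formulas and nested Markov properties in counterfactual models~\cite{shpitser2020,zhao2025}. No-signalling and independence are standard principles for networks~\cite{gisin2020}, and the pruning of a circuit by which we obtain them is standard too~\cite{chiribella2010,henson2014,fritz2016}. For classical models, our functions $Q_S$ are the factors $Q[S]$ of Tian and Pearl~\cite{tian2002}, and our induction is that of Evans~\cite[Proposition~2.11 and Theorem~3.3]{evans2018}. Our contribution is to read their two identities directly off the box and to derive the hierarchy from this one step.

\section{Results}

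\subsection{Basic concepts}

Throughout, $G$ is a finite DAG whose vertices are observed or latent, and $V$ is the set of observed vertices. Each $v\in V$ carries a variable $X_v$ with a finite alphabet $\mathcal{X}_v$. We write $\bx\in\mathcal{X}_V$ for a joint value and $\bx_S$ for its restriction to $S\subseteq V$.

An edge leaving a latent vertex carries a physical system, and we call it a \emph{wire}. For $S\subseteq V$, let $\Lambda(S)$ be the set of latent vertices from which a directed path of wires leads into $S$. The \emph{inputs} of $S$ are
\begin{equation}
\inp(S)=\{v\in V: v\text{ has a child in }S\cup\Lambda(S)\}.
\end{equation}
This set may intersect $S$. Each of its elements is a proper ancestor of some element of $S$. The \emph{districts} of $S$ are the connected components of the graph on $S$ that joins $u$ and $v$ when $\Lambda(u)\cap\Lambda(v)\neq\emptyset$. Inputs and districts are thus the usual parents and districts in the latent projection of $G$~\cite{richardson2023}. If no latent vertex has a parent, $\inp(S)$ is simply the set of observed parents of $S$.

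A \emph{realization} of $G$ in a GPT assigns a system to each wire~\cite{henson2014,zww}. To each vertex, and each value of its observed parents, it assigns a test from the incoming wires to the outgoing wires. A test at $v\in V$ has its outcome in $\mathcal{X}_v$, while a test at a latent vertex has only one outcome. The realized probability $p(\bx)$ is the value of the circuit in which all tests are selected by $\bx$ and each $v\in V$ has outcome $\bx_v$. Appendix~\ref{app:prelim} lists the three properties of circuits that we use.

We write $\GPT(G)$ for the set of distributions realized in some GPT, and $\C(G)$ for the subset realized in classical theory. We write $\IND(G)$ for the set of distributions in which every $d$-separation among observed vertices is a conditional independence.

\subsection{The nested Markov property from a single box}\label{sec:box}

As in Ref.~\cite{zww}, we use the recursive definition of Evans~\cite[Definition~3.1]{evans2018}. Each subgraph in that recursion is determined by its set $S$ of random vertices. Its fixed vertices are $\inp(S)\setminus S$, and its childless random vertices are $S\setminus\inp(S)$. The definition therefore reads as follows.

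\begin{definition}[Nested Markov model]\label{def:nested}
A \textbf{kernel for $S$} is a function $f\geq0$ on $\mathcal{X}_V$ that depends only on $\bx_{S\cup\inp(S)}$ and satisfies $\sum_{\bx_S}f=1$. It is \textbf{nested Markov for $S$} if both of the following hold.
\begin{enumerate}[label=\textup{(N\arabic*)},leftmargin=*,nosep]
\item If $S$ has two or more districts, then $f=\prod_D g_D$ over these districts, with $g_D$ nested Markov for $D$.
\item For each $v\in S\setminus\inp(S)$, the function $\sum_{\bx_v}f$ is nested Markov for $S\setminus\{v\}$.
\end{enumerate}
The model $\NEST(G)$ consists of the distributions that are nested Markov for $V$.
\end{definition}

\begin{theorem}[Zhang, Wang and Wolfe]\label{thm:nested}
Every DAG $G$ satisfies $\GPT(G)\subseteq\NEST(G)$.
\end{theorem}

In $p(\bx)$, the value $\bx_v$ is both an outcome at $v$ and a setting for the children of $v$. We give the two roles separate names, $\by$ for outcomes and $\bx$ for settings.

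\begin{definition}[Boxes and their diagonals]\label{def:box}
A \textbf{box} for $G$ is a family of probability distributions $\beta(\by|\bx)$ on $\mathcal{X}_V$, one for each $\bx\in\mathcal{X}_V$, whose marginals satisfy the following for all $S,T\subseteq V$.
\begin{enumerate}[label=\textup{(B\arabic*)},leftmargin=*,nosep]
\item No-signalling: $\beta(\by_S|\bx)$ depends on $\bx$ only through $\bx_{\inp(S)}$.
\item Independence: if $S\cap T=\emptyset$ and $\Lambda(S)\cap\Lambda(T)=\emptyset$, then $\beta(\by_{S\cup T}|\bx)=\beta(\by_S|\bx)\,\beta(\by_T|\bx)$.
\end{enumerate}
Let $Q_S(\bx)$ be the probability that outcomes and settings agree on $S$, that is,
\begin{equation}
Q_S(\bx)=\beta(\by_S|\bx)\big|_{\by_S=\bx_S}.
\end{equation}
The \textbf{diagonal} of the box is $Q_V(\bx)=\beta(\bx|\bx)$, and $\DIAG(G)$ is the set of diagonals of boxes for $G$.
\end{definition}

\begin{lemma}\label{lem:physics}
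Every DAG $G$ satisfies $\GPT(G)\subseteq\DIAG(G)$.
\end{lemma}

The box is obtained by selecting all tests according to $\bx$ and running the circuit once.

\begin{lemma}\label{lem:diagonal}
For every box and every $S\subseteq V$,
\begin{align}
Q_S&=\prod_{D\text{ district of }S}Q_D,\label{eq:product}\\
\sum_{\bx_v}Q_S&=Q_{S\setminus\{v\}}\quad\text{for }v\in S\setminus\inp(S),\label{eq:sum}
\end{align}
and $Q_S$ is nested Markov for $S$. In particular, $\DIAG(G)\subseteq\NEST(G)$.
\end{lemma}

Equation~\eqref{eq:product} comes from independence and gives (N1). Equation~\eqref{eq:sum} comes from no-signalling and gives (N2). The two lemmas together are Theorem~\ref{thm:nested}, and Appendix~\ref{app:core} proves them in full.

As an illustration, take the mediation graph, with $X\to A\to B\to C$ and a latent common parent of $A$ and $C$. Equation~\eqref{eq:product} gives $p=Q_XQ_BQ_{AC}$. Summing out $c$, $b$ and $a$ in turn shows, for positive $p$, that $Q_X=p(x)$ and $Q_B=p(b|x,a)$. Hence $Q_{AC}=p(a|x)\,p(c|x,a,b)$. Since $A$ is not an input of $\{A,C\}$, Eq.~\eqref{eq:sum} gives
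\begin{equation}
\sum_a p(a|x)\,p(c|x,a,b)=Q_C.
\end{equation}
The right side depends only on $b$ and $c$, which is the Verma constraint.

The next inclusion is known~\cite{richardson2023}. To keep the hierarchy self-contained, we prove it in Appendix~\ref{app:ordinary}.

\begin{proposition}\label{prop:ordinary}
Every DAG $G$ satisfies $\NEST(G)\subseteq\IND(G)$.
\end{proposition}

The inclusion is strict for the mediation graph, whose only observed $d$-separation is that of $X$ from $B$ by $A$. Let $X,A,B$ be independent uniform bits and let $C=X$. This distribution lies in $\IND(G)$. In a factorization $p=g_Xg_Bg_{AC}$ as in (N1), the first two factors are positive everywhere, so $g_{AC}$ vanishes unless $c=x$. Then $\sum_a g_{AC}=\delta_{c=x}$ depends on $x$, contrary to (N2).

\subsection{Two causal models between GPTs and nested Markov}\label{sec:interrupt}

We now turn to the intermediate models of Ref.~\cite{zww}. In both, some edges are detached from an observed vertex $v$ and made to start at a new observed root $u$ with the same alphabet. We call $o(u)=v$ the origin of $u$, and we put $o(v)=v$ for $v\in V$.

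\begin{definition}[Vertex splitting and maximal interruption]\label{def:interrupt}
In $\VVSplit(G)$, every observed $v$ that has both a parent and a child hands all its outgoing edges to one new root $v^\#$. In $\MaxInt(G)$, every such $v$, and also every observed $v$ with two or more children, hands each outgoing edge to a new root of its own.

Let $U$ be the set of new roots in either graph. For a distribution $P$ on $\mathcal{X}_{V\cup U}$ under which $X_U$ has full support, put
\begin{equation}
(\Proj P)(\bx)=P\bigl(X_V{=}\bx\,\big|\,X_u{=}\bx_{o(u)}\ \forall u\in U\bigr).
\end{equation}
The models $\VVS(G)$ and $\MI(G)$ consist of the projections of such $P$ in $\IND(\VVSplit(G))$ and $\IND(\MaxInt(G))$, respectively.\footnote{Reference~\cite{zww} speaks of Markov kernels $q(X_V|X_U)$. We regard such a kernel as a distribution by giving $X_U$ a law of full support. All our proofs stay valid if that law is required to be uniform.}
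\end{definition}

The vertex-split model turns out to be exactly the set of diagonals.

\begin{proposition}\label{prop:interrupt}
Every DAG $G$ satisfies $\MI(G)\subseteq\DIAG(G)=\VVS(G)$.
\end{proposition}

Conditioning on the roots turns a Markov distribution into a box, and a box for $G$ is easily relabelled as a box for $\VVSplit(G)$. The proof is in Appendix~\ref{app:interrupt}. The inclusion $\VVS(G)\subseteq\NEST(G)$ is now Lemma~\ref{lem:diagonal} again.

This last inclusion is strict for the instrumental graph, with $X\to A\to B$ and a latent common parent of $A$ and $B$. Take bits with $p=\frac12\delta_{a=0}\delta_{b=x}$. The nonempty proper subsets that Definition~\ref{def:nested} visits are $\{X\}$, $\{A\}$, $\{X,A\}$ and $\{A,B\}$. Its conditions are met by the kernels $\frac12$, $\delta_{a=0}$, $\frac12\delta_{a=0}$ and $\delta_{a=0}\delta_{b=x}$, so $p\in\NEST(G)$. If $p$ were a diagonal, then $Q_X=\frac12$, and $Q_{AB}=1$ whenever $a=0$ and $b=x$. But $Q_B\geq Q_{AB}$ by definition, and $Q_B$ does not depend on $x$. Thus $\sum_bQ_B\geq2$ at $a=0$, whereas this sum is $1$. This is an instance of Pearl's instrumental inequality~\cite{pearl1995}.

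To separate $\MI(G)$ from $\VVS(G)$, we use the example of Ref.~\cite{zww}, which follows Centeno and Wolfe~\cite{centeno2024}. The graph has $X\to A$, $Y\to B$, $Y\to C$ and a latent common parent of $A,B,C$. Define a box as follows. The outcomes at $X$ and $Y$ are fresh uniform bits. Given the settings $x$ and $y$, the outcomes at $A$ and $B$ follow the Popescu--Rohrlich (PR) law $\frac12\delta_{a\oplus b=xy}$~\cite{pr1994}. The outcome at $C$ copies that at $B$.

A marginal of this box depends on the settings only if it involves $A$ and one of $B,C$, and then both $X$ and $Y$ are inputs. This gives (B1). Condition (B2) holds because one of its two sets must lie in $\{X,Y\}$. Hence the diagonal
\begin{equation}
p=\tfrac18\,\delta_{a\oplus b=xy}\,\delta_{c=b}
\end{equation}
belongs to $\VVS(G)$.

Suppose that $p=\Proj P$ with $P\in\IND(\MaxInt(G))$, and let $U_B$ and $U_C$ be the new parents of $B$ and $C$. The vertex $Y$ is now isolated, and so independent of the rest. Therefore, given $U_B=U_C=y$, the bit $X$ is uniform and $A\oplus B=A\oplus C=Xy$. By $d$-separation, $U_C$ is independent of $(X,U_B,A,B)$, so $A\oplus B=XU_B$ almost surely. Likewise $A\oplus C=XU_C$. On the event $U_B\neq U_C$, which has positive probability, we get $B\oplus C=X$. This contradicts the independence of $X$ from $(B,C,U_B,U_C)$, so $p\notin\MI(G)$.

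\subsection{Nonfanout inflation}\label{sec:inflation}

The last model adds the inflation technique of Wolfe, Spekkens and Fritz~\cite{wolfe2019}. The \emph{ancestral subgraph} of a set is the subgraph induced on that set and its ancestors.

\begin{definition}[Maximal interruption with nonfanout inflation]\label{def:inflation}
A \textbf{nonfanout inflation} of a DAG $H$ is a DAG $H'$ whose vertices are indexed copies of vertices of $H$. Dropping indices must map the parents of each vertex bijectively onto the parents of its original, and must be injective on the children of each latent vertex.

A distribution $P$ on the observed vertices of $H$ \textbf{passes the test} for $H'$ if some $P'\in\IND(H')$ has the following two properties.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,nosep]
\item $P'$ agrees with $P$ on every injectable set. This is a set of observed vertices whose ancestral subgraph is mapped isomorphically onto that of its originals by dropping indices.
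\item $P'$ has equal marginals on any two ordered sets of observed vertices that are matched by an isomorphism of their ancestral subgraphs changing only indices.
\end{enumerate}
The model $\MINF(G)$ consists of the projections of those $P$ that pass the test for every nonfanout inflation of $\MaxInt(G)$.
\end{definition}

\begin{proposition}\label{prop:inflation}
Every DAG $G$ satisfies $\GPT(G)\subseteq\MINF(G)\subseteq\MI(G)$.
\end{proposition}

The proof, in Appendix~\ref{app:inflation}, is the usual duplication of devices~\cite{wolfe2019,zww}.

The second inclusion is strict for the triangle~\cite{henson2014,wolfe2019}, in which each pair among $A,B,C$ has its own latent parent. This graph has nothing to interrupt and no observed $d$-separation, so $\MI(G)$ contains every distribution. Let $A=B=C$ be a uniform bit, and inflate by giving $A$ and $C$ separate copies of their common parent. The sets $\{A,B\}$ and $\{B,C\}$ are injectable, so $A=C$ is a uniform bit under $P'$. But $A$ and $C$ have no common ancestor in the inflation and must be independent. The distribution therefore fails the test.

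Finally, the Bell graph separates $\C(G)$ from $\GPT(G)$~\cite{bell1964,chsh1969}. It has $X\to A$, $Y\to B$ and a latent common parent of $A$ and $B$. The PR law with uniform settings is realized in the GPT known as BoxWorld~\cite{barrett2007}. A classical realization would supply bits $a_0,a_1,b_0,b_1$ with $a_x\oplus b_y=xy$ for all $x,y$, and these four equations add up to $0=1$.

\section{Discussion}

Collecting the results gives the full hierarchy of Ref.~\cite{zww}.

\begin{theorem}[Zhang, Wang and Wolfe]\label{thm:main}
Every DAG $G$ satisfies
\begin{equation}
\begin{split}
\C(G)&\subseteq\GPT(G)\subseteq\MINF(G)\subseteq\MI(G)\\
&\subseteq\VVS(G)\subseteq\NEST(G)\subseteq\IND(G).
\end{split}
\end{equation}
Each inclusion, with the possible exception of the second, is strict for some $G$.
\end{theorem}

Table~\ref{tab:summary} shows where each part is proved. We make no claim about the strictness of the second inclusion, which Ref.~\cite{zww} leaves open.

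\begin{table}[htb]
\centering
\begin{tabular}{lll}
\hline\hline
Inclusion & Proof & Strict for\\
\hline
$\C\subseteq\GPT$ & by definition & Bell\\
$\GPT\subseteq\MINF$ & Prop.~\ref{prop:inflation} & not claimed\\
$\MINF\subseteq\MI$ & Prop.~\ref{prop:inflation} & triangle\\
$\MI\subseteq\VVS$ & Prop.~\ref{prop:interrupt} & copied PR outcome\\
$\VVS\subseteq\NEST$ & Prop.~\ref{prop:interrupt}, Lemma~\ref{lem:diagonal} & instrumental\\
$\NEST\subseteq\IND$ & Prop.~\ref{prop:ordinary} & mediation\\
\hline\hline
\end{tabular}
\caption{The parts of Theorem~\ref{thm:main}. The witnesses are verified in Secs.~\ref{sec:box}--\ref{sec:inflation}.}
\label{tab:summary}
\end{table}

The simplification lies in the passage from $\GPT(G)$ and $\VVS(G)$ to $\NEST(G)$. The inflation argument and the witness graphs are the known ones. A box supplies the kernels $Q_S$ for all subsets $S$ at once, so no kernel has to be recovered from $p$ by division, and no recursion has to be compared across two graphs. Theorem~\ref{thm:nested} then rests on the circuit axioms alone. The other inclusions use only one outside result, the moralization criterion, which is a statement about graphs.

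Two inputs of the original proof are now consequences. Theorem~\ref{thm:nested} and Proposition~\ref{prop:ordinary} give $\GPT(G)\subseteq\IND(G)$, the soundness theorem of Henson, Lal and Pusey. Also, if no observed vertex has both a parent and a child, then $\VVSplit(G)=G$. In that case $\IND(G)=\VVS(G)\subseteq\NEST(G)\subseteq\IND(G)$, which is Proposition~1 of Ref.~\cite{zww}.

\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{Circuits}

We use three properties of a GPT. They are part of the definition of a causal operational-probabilistic theory~\cite{chiribella2010,henson2014}, the framework adopted in Ref.~\cite{zww}, so our upper bounds on $\GPT(G)$ hold for all such theories.
\begin{enumerate}[label=(O\arabic*),leftmargin=*,nosep]
\item Tests can be composed, and a closed circuit of fixed tests defines a probability distribution on their outcomes. A test without wires is an arbitrary classical coin.
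\item If a closed circuit consists of two parts with no wire between them, then its distribution is the product of theirs.
\item Each system has a unique deterministic effect, called discarding.
\end{enumerate}
Summing over the outcomes of a test and discarding all its outputs gives a deterministic effect. By (O3), this is the same as discarding each of its incoming wires.

\subsection{$d$-separation}

Let $\An(T)$ consist of $T$ and all its ancestors, observed or latent. The \emph{family} of a vertex $u$ is $\{u\}\cup\pa(u)$. For disjoint vertex sets $A,B,Z$, the \emph{moral graph} $M$ has vertex set $\An(A\cup B\cup Z)$, and it joins two vertices when both belong to the family of some vertex of that set. The moralization criterion~\cite{lauritzen1990} states that $Z$ $d$-separates $A$ from $B$ if and only if no component of $M-Z$ meets both $A$ and $B$.

\section{Proof of Theorem~\ref{thm:nested}}\label{app:core}

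\subsection{Proof of Lemma~\ref{lem:physics}}

\begin{proof}
Take a realization of $p$. Given $\bx$, select the test at every vertex according to $\bx$, regardless of the outcomes that occur. By (O1), the outcomes have a distribution $\beta(\by|\bx)$, and $\beta(\bx|\bx)=p(\bx)$ by the definition of a realization.

To compute $\beta(\by_S|\bx)$, sum over all other outcomes and visit the vertices outside $S\cup\Lambda(S)$ in reverse topological order. A wire leaving such a vertex $u$ also ends outside $S\cup\Lambda(S)$, since otherwise $u\in\Lambda(S)$. So all outputs of $u$ are already discarded when $u$ is visited, and (O3) replaces its test by discarding its incoming wires. What remains is the \emph{pruned circuit} of $S$: the tests at $S\cup\Lambda(S)$, with their unused outputs discarded.

These tests are selected by $\bx_{\inp(S)}$, which proves (B1). Every wire into $S\cup\Lambda(S)$ starts in $\Lambda(S)$. So for $S$ and $T$ as in (B2), the pruned circuit of $S\cup T$ consists of those of $S$ and $T$, with no wire between them. Now (O2) proves (B2).
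\end{proof}

\subsection{Proof of Lemma~\ref{lem:diagonal}}

\begin{proof}
Distinct districts $D$ of $S$ have disjoint sets $\Lambda(D)$, so repeated use of (B2) gives Eq.~\eqref{eq:product}. If $v\in S\setminus\inp(S)$, then by (B1) the distribution $\by_S\mapsto\beta(\by_S|\bx)$ does not change as $\bx_v$ varies. Summing $Q_S$ over $\bx_v$ therefore sums this one distribution over $\by_v$, which gives Eq.~\eqref{eq:sum}.

Now use induction on $|S|$, starting from $Q_\emptyset=1$. The function $Q_S$ is nonnegative, and by (B1) it depends only on $\bx_{S\cup\inp(S)}$. The last vertex $v$ of $S$ in a topological order is not in $\inp(S)$, so Eq.~\eqref{eq:sum} gives $\sum_{\bx_S}Q_S=\sum_{\bx_{S\setminus\{v\}}}Q_{S\setminus\{v\}}=1$. Thus $Q_S$ is a kernel for $S$. By the induction hypothesis, Eqs.~\eqref{eq:product} and~\eqref{eq:sum} are (N1) and (N2).
\end{proof}

This completes the proof of Theorem~\ref{thm:nested}. The remaining appendices use the following observation.

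\begin{remark}\label{rem:ancestral}
Call $S\subseteq V$ ancestral if $S=V\cap\An(S)$. Delete the vertices of $V\setminus S$ from $V$ in reverse topological order. Each has no proper descendant in the current set, and so is not an input of it. Hence, by \textup{(N2)}, the marginal $p(\bx_S)$ of any $p\in\NEST(G)$ is nested Markov for $S$. If $p$ is the diagonal of a box, then Eq.~\eqref{eq:sum} gives $p(\bx_S)=Q_S(\bx)$.
\end{remark}

\section{Proof of Proposition~\ref{prop:ordinary}}\label{app:ordinary}

The argument is the usual factorization proof of the global Markov property~\cite{lauritzen1990}, applied to districts as in Refs.~\cite{richardson2003,richardson2023}.

\begin{proof}
Let $p\in\NEST(G)$, and let $Z$ $d$-separate $A$ from $B$, where $A,B,Z\subseteq V$. Let $M$ be the moral graph and $S$ the set of its observed vertices. By Remark~\ref{rem:ancestral} and (N1), $p(\bx_S)$ is a product over the districts $D$ of $S$ of functions $g_D(\bx_{D\cup\inp(D)})$.

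Fix $D$. The families of the vertices in $D\cup\Lambda(D)$ are cliques of $M$, and they cover $D\cup\inp(D)$. The set $D\cup\Lambda(D)$ is connected by wires. The families of the two ends of a wire share its tail, which is latent and hence not in $Z$. So $(D\cup\inp(D))\setminus Z$ lies within one component of $M-Z$.

Let $S_1$ be the set of observed vertices in the components that meet $A$, and put $S_2=S\setminus(S_1\cup Z)$. The moralization criterion gives $B\subseteq S_2$. Grouping the factors gives $p(\bx_S)=f_1(\bx_{S_1},\bx_Z)\,f_2(\bx_{S_2},\bx_Z)$, and hence $X_A\indep X_B\mid X_Z$.
\end{proof}

\section{Proof of Proposition~\ref{prop:interrupt}}\label{app:interrupt}

\begin{proof}
Let $H$ be $\VVSplit(G)$ or $\MaxInt(G)$. It has the same wires as $G$, and $o$ maps $\inp_H(S)$ onto $\inp_G(S)$ for each $S\subseteq V$.

\emph{Both $\MI(G)$ and $\VVS(G)$ lie in $\DIAG(G)$.} Take $P\in\IND(H)$ under which $X_U$ has full support. Let $R\supseteq U$ be the set of observed roots of $H$, and put $O=V\setminus R$. No vertex of $O$ has a child in $H$. For $S\subseteq O$, every parent of a vertex in $S\cup\Lambda(S)$ therefore lies in $\Lambda(S)$ or in $\inp_H(S)\subseteq R$. The moralization criterion now shows that the variables in $R$ are mutually independent, and that
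\begin{align}
X_S&\indep X_{R\setminus\inp_H(S)}\mid X_{\inp_H(S)},\label{eq:ci1}\\
X_S&\indep X_T\mid X_R,\label{eq:ci2}
\end{align}
for disjoint $S,T\subseteq O$ with $\Lambda(S)\cap\Lambda(T)=\emptyset$.

For $r\in R$, put $\bz_r=\bx_{o(r)}$ if that value of $X_r$ has positive probability. Otherwise, let $\bz_r$ be a fixed value of positive probability. Then $P(X_R{=}\bz)>0$, and we may define
\begin{equation}
\beta(\by|\bx)=P(\by_O\,|\,X_R{=}\bz)\prod_{r\in R\cap V}P(\by_r).
\end{equation}
Equation~\eqref{eq:ci1} gives (B1), and Eq.~\eqref{eq:ci2} gives (B2). If $P(\bx_r)=0$ for some $r\in R\cap V$, then $\beta(\bx|\bx)$ and $(\Proj P)(\bx)$ both vanish. Otherwise $\bz_r=\bx_{o(r)}$ for all $r\in R$, and the two are equal by the chain rule and the independence of the roots.

\emph{The set $\DIAG(G)$ lies in $\VVS(G)$.} Let $\beta$ be a box for $G$, and let $H=\VVSplit(G)$. Given $\bx\in\mathcal{X}_V$ and $\bx'\in\mathcal{X}_U$, form $\tilde\bx$ from $\bx$ by replacing $\bx_v$ with $\bx'_{v^\#}$ for each split vertex $v$. Put
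\begin{equation}
\beta'(\by,\by'|\bx,\bx')=\beta(\by|\tilde\bx)/|\mathcal{X}_U|.
\end{equation}
This is a box for $H$: the outcomes $\by'$ are independent uniform coins, and $\inp_H(S)$ is $\inp_G(S\cap V)$ with each split $v$ replaced by $v^\#$. Its diagonal $P$ lies in $\IND(H)$ by Lemma~\ref{lem:diagonal} and Proposition~\ref{prop:ordinary}. The set $U$ is ancestral, so $X_U$ is uniform by Remark~\ref{rem:ancestral}. Therefore $P(\bx|\bx')=\beta(\bx|\tilde\bx)$, and $(\Proj P)(\bx)=\beta(\bx|\bx)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:inflation}}\label{app:inflation}

\begin{proof}
Let $H=\MaxInt(G)$. This graph is a nonfanout inflation of itself, in which the set of all observed vertices is injectable. Passing that test forces $P\in\IND(H)$, which proves the second inclusion.

For the first, take a realization of $p$ on $G$. Use the same tests on $H$, each reading its settings from its parents in $H$, and put a uniform coin at every new root. Under the realized distribution $P$, the variable $X_U$ is uniform by Remark~\ref{rem:ancestral}. Setting $X_u=\bx_{o(u)}$ for all $u\in U$ and $X_V=\bx$ restores the circuit for $p(\bx)$, so $\Proj P=p$.

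Let $H'$ be a nonfanout inflation of $H$. Give each vertex the tests of its original, and discard any output for which it has no child. Definition~\ref{def:inflation} ensures that every incoming wire is supplied once and that no output is used twice. This is therefore a realization, and its distribution $P'$ lies in $\IND(H')$ by Theorem~\ref{thm:nested} and Proposition~\ref{prop:ordinary}.

Let $T$ be a set of observed vertices of $H$ or of $H'$, and let $S$ be the observed part of $\An(T)$. Then $S$ is ancestral and $S\cup\Lambda(S)=\An(T)$. By Remark~\ref{rem:ancestral} and the proof of Lemma~\ref{lem:physics}, the marginal on $S$ is given by the pruned circuit of $S$. That circuit is determined by the ancestral subgraph of $T$ and does not depend on copy indices. The same is then true of the marginal on $T$, which proves conditions (i) and (ii).
\end{proof}

\end{document}
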